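# Finding Many Overlapping Cliques Planted by an Adversary in Erdős–Rényi Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sochinski showed how to find several cliques planted in an Erdős–Rényi graph $G(n,p)$ when they are disjoint, limited in number, well spaced in size, and placed independently of the graph. This paper lets an adversary inspect the random graph, plant any graph of bounded VC-dimension, and then delete any edges that were not planted. The planted graph may consist of any number of cliques with each vertex in boundedly many of them.

Call a planted clique separated if, in the planted graph, every outside vertex misses a fixed fraction of it. Let $1/n\le p\le 1/2$ and $\ell=\ln n/\ln(1/p)$, and fix $t$. We give a deterministic polynomial-time algorithm that, with high probability, outputs a list containing every separated clique of size at least $\max\{p^t\sqrt n,\,C\ell\}$, each enlarged by $O(\ell)$ vertices. The constants depend on the separation. For fixed separation and VC-dimension $d$ the running time is $n^{O(d+t)}$, and the exponent must grow linearly with $d$. Disjoint cliques of this size that are placed in advance are recovered exactly, with no false output.

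## 1 Main Results and Algorithms

The Erdős–Rényi graph $G(n,p)$ has vertex set $V=\{1,\dots,n\}$ and contains each possible edge independently with probability $p$. To plant a clique is to choose a set of vertices and add every edge inside it. For $p=1/2$, Alon, Krivelevich and Sudakov [1] find one randomly planted clique of size $c\sqrt n$ in polynomial time, for any fixed $c>0$. Sochinski [16, Theorem 1.1] treats $m$ disjoint cliques of unknown sizes. That theorem requires $k_m\ge C\sqrt{np}$, gaps $k_i-k_{i+1}$ of at least $C\sqrt{np}$, and an upper bound on $m$. The thesis asks about overlapping cliques and about smaller values of $k$ and $p$.

Other work covers parts of these questions.

- **Disjoint cliques placed in advance** are studied in [2, 12, 19]. Zurek and Chen [19] need no size gaps and reach size $C\sqrt{n\log n}$. They also allow edges between the cliques to be deleted, as in [7].
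- **Overlapping cliques placed uniformly at random** are recovered by Göbel, Ruff and Schiller [8] when $k\gg\sqrt{n\log n}$, again with deletions.
- **Semirandom models** [3, 5, 10] allow an arbitrary graph away from the clique, and [10] reaches size $C\sqrt{n\log n}$. The edges leaving the clique must be drawn at random after its location is fixed.
- **Adversarial placement** was introduced by Feige and Grinberg [6], the closest predecessor of this paper. Their adversary sees the random graph and then plants *one* clique. They find a maximum clique when $p=1/2$ and $k\ge c\sqrt n$, and for every $k$ when $p$ is polynomially small.

We allow adversarial placement, an unbounded number of cliques, overlaps and deletions all at once, and we still reach size $c\sqrt n$. The planted graph must have bounded VC-dimension. The models of [3, 5, 8, 10] have no such restriction, so those results are not special cases of ours.

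**The model.** First $G\sim G(n,p)$ is drawn. An adversary who sees $G$ chooses a planted graph $H$, and then a graph $F$ with
$$H\subseteq F\subseteq G\cup H.$$
Only $F$ is observed. We identify graphs with their 0/1 adjacency matrices. In $F$ and $H$ every vertex counts as adjacent to itself, while $G$ has zero diagonal. We write $N_F(T)$ for the set of vertices adjacent in $F$ to every vertex of $T$, and likewise for $G$ and $H$.

A set $D$ is *shattered* if each of its subsets has the form $D\cap N_H(v)$. The *VC-dimension* of $H$ is the largest size of a shattered set. A clique $K$ of $H$ is *$\delta$-separated* if every vertex outside $K$ is non-adjacent in $H$ to at least $\delta|K|$ vertices of $K$. Throughout, $1/n\le p\le 1/2$ and
$$\ell=\frac{\ln n}{\ln(1/p)},\qquad\text{so that}\quad p^\ell=\frac1n\quad\text{and}\quad 1\le\ell\le\log_2 n.$$

**Theorem 1.1** Fix integers $d,t\ge1$ and a rational $\delta\in(0,1]$. With probability $1-o(1)$ over $G$, the following holds simultaneously for all $H$ of VC-dimension at most $d$ and all $F$ with $H\subseteq F\subseteq G\cup H$. If $K$ is a $\delta$-separated clique of $H$ and
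$$|K|\ge\max\{p^t\sqrt n,\ 30\ell/\delta\},\tag{1}$$
then Algorithm 2 outputs every maximal clique of $F$ that contains $K$. Each of these has fewer than $30\ell/\delta$ vertices outside $K$. The algorithm is deterministic and runs in time $n^{C_\delta(d+t)}$, where $C_\delta$ depends only on $\delta$.

The algorithm is not told $p$, the number of cliques, or their sizes. The theorem concerns maximal cliques containing $K$ because, as observed in [6], the adversary can put $K$ in the common neighborhood of a few other vertices.

**Corollary 1.2** Fix $r$, $t$ and $\delta$. Let $H$ be a union of cliques $S_1,\dots,S_m$, with $m$ arbitrary and each vertex in at most $r$ of them. Then Theorem 1.1 applies, with $d=O(r\log 2r)$, to every $S_i$ that satisfies (1) and meets each other planted set in at most $(1-\delta)|S_i|/r$ vertices. If the sets are fixed before $G$ is drawn, then with probability $1-o(1)$ every such $S_i$ is itself in the output.

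**Corollary 1.3** Fix $t$, and let $H$ be a union of any number of disjoint cliques. With probability $1-o(1)$, each of the following can be done in time $n^{O(t)}$ for every $F$ with $H\subseteq F\subseteq G\cup H$.

(a) If the cliques are fixed before $G$ is drawn and $p$ is known, output exactly the planted cliques of size at least $\max\{p^t\sqrt n,\,60\ell\}$.

(b) If the cliques are chosen after seeing $G$, and the largest has size at least $\max\{p^t\sqrt n,\,12000\ell\}$, find a maximum clique of $F$.

Part (a) with $t=1$ contains the recovery guarantee of [16], because $\ell=o(\sqrt{np})$ when $p\ge(\ln n)/n$. Part (b) extends [6, Theorem 1.1] from one clique to any number of disjoint cliques, with deletions.

The dependence on $d$ in Theorem 1.1 is optimal up to a constant factor in the exponent.

**Theorem 1.4** For every fixed $d\ge64$ and all large $n$, some graph $H$ on $n$ vertices with VC-dimension at most $d$ has at least $n^{\lfloor d/64\rfloor}$ cliques that are $\frac14$-separated and have size at least $\sqrt n$. When $F=H$, any algorithm with the guarantee of Theorem 1.1 for $\delta=\frac14$ must output all of them.

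**The algorithms.** We would like to split $F$ into a graph of small VC-dimension and a remainder of small spectral norm. Small VC-dimension is not a convex condition, but one of its consequences is. For a matrix $Q$ and a tuple $a=(a_1,\dots,a_s)$ of columns, let
$$R(Q,a)=\mathbb E_\sigma\max_v\Big|\frac1s\sum_{i=1}^s\sigma_iQ_{va_i}\Big|,$$
where the $\sigma_i$ are independent uniform signs. This is the Rademacher complexity of the rows. It is a familiar tool for analyzing matrix estimators [17]. We use it as a constraint, imposed on every tuple of a fixed length.

Set $\varepsilon=\delta/100$, $\rho=\varepsilon/32$ and $\varphi(x)=\min\{1,4x\}$. The integers $s=O_\delta(d)$ and $b=O_\delta(d+t)$ are chosen at the start of Section 2. Below, $F_U$ is the principal submatrix on $U$, $J$ is the all-ones matrix, $\|\cdot\|$ is the spectral norm, and inequalities between matrices are entrywise.

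**Algorithm 1** Estimating the cliques inside a vertex set

*Require:* The graph $F$ and a nonempty set $U\subseteq V$.

1. Among $Q\in[0,1]^{U\times U}$ and $E\in[-1,1]^{U\times U}$ satisfying
$$Q\le F_U,\qquad F_U-\tfrac12J\le Q+E,\qquad R(Q,a)\le\rho\ \text{ for all }a\in U^s,\tag{2}$$
find a pair with $\|E\|$ within $1$ of the minimum.
2. For each $a\in U^s$, define $W_a=\{v\in U:\frac1s\sum_i\varphi(Q_{va_i})\ge1-\frac{3\delta}8\}$.
3. Output all the sets $W_a$.

**Algorithm 2** Listing the planted cliques

*Require:* The graph $F$ and the parameters $d,t,\delta$.

1. For each $T\subseteq V$ with $1\le|T|\le2b/\delta$, form $U=N_F(T)$.
2. Run Algorithm 1 on each nonempty $U$.
3. For each set $W$ returned, define $W^+=\{v\in V:|W\setminus N_F(v)|\le\delta|W|/50\}$.
4. For each set $Y$ among the sets $U$ and $W^+$, list the maximal cliques of $F_Y$, stopping after $n^{30/\delta}$ of them.
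5. Output the listed cliques that are maximal in $F$.

Section 2 proves Theorem 1.1 and Section 3 proves the corollaries. Section 4 gives an example with unbounded overlap and proves Theorem 1.4.

## 2 Proof of Theorem 1.1

We first record what is needed from the random graph, and then follow the steps of the algorithms. Throughout, $K$ is as in the theorem, $k=|K|$, and $n$ is large in terms of $d,t,\delta$.

We use four standard facts. For a finite family $\mathcal F$ of functions, define $R(\mathcal F,a)$ as above, with the functions as rows.

- *Sauer's lemma* [15]. The neighborhoods of $H$ have at most $(x+1)^d$ traces on a set of at most $x$ vertices, and at most $(ex/d)^d$ traces if $x\ge d$.
- *The maximal inequality* [4, Section 2.5]. If $[0,1]$-valued functions have at most $\Pi$ distinct restrictions to a tuple $a$ of length $x$, then $R(\mathcal F,a)\le\sqrt{2\ln(2\Pi)/x}$.
- *Symmetrization* [4, Lemma 11.4]. If the entries of $a$ are independent and uniform in $K$, then $\mathbb E\max_{f\in\mathcal F}|\operatorname{avg}_af-\operatorname{avg}_Kf|\le2\,\mathbb E R(\mathcal F,a)$.
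- *Contraction* [13, Theorem 4.12]. If $\theta$ is $L$-Lipschitz and $\theta(0)=0$, then $R(\theta\circ\mathcal F,a)\le2L\,R(\mathcal F,a)$.

Choose an integer $s_0=s_0(\delta)$ with $2\ln(2es_0)/s_0\le\rho^2$, and put $s=s_0d$. The first two facts give
$$R(H,a)\le\rho\quad\text{for every tuple $a$ of length at least }s.\tag{3}$$
Next put
$$\Gamma=(4/\varepsilon)^s,\qquad j=j_0(d+t),\qquad b=\lceil2j/\delta\rceil,\qquad M=(eb/d)^d,$$
where the integer $j_0=j_0(\delta)$ is large enough that
$$j\ge s,\qquad j\ge24t,\qquad 2^{j/2-2t}\ge10^8\,\delta^{-3}\,\Gamma\sqrt M.\tag{4}$$
Such a $j_0$ exists because $\ln\Gamma=O_\delta(d)$, while $(\ln M)/j\le(d/j)\ln(3ej/(\delta d))$ tends to $0$ as $j/d$ grows.

Call $p$ *small* if $p\le n^{-1/(4t)}$, and *large* otherwise. For small $p$ we have $\ell\le4t$. For large $p$, condition (1) gives $k\ge n^{1/4}$.

### 2.1 Examining the random graph

Let $\psi(u)=u\ln(en/u)$, which is increasing on $[1,n]$.

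**Lemma 2.1** With probability $1-o(1)$, the graph $G$ has the following properties.

(a) Between any two disjoint sets, each of size at least $6\ell$, the edge density is less than $9/10$.

(b) If $p$ is small, then between any two disjoint sets, each of size at least $30\ell/\delta$, the edge density is less than $\delta/2$.

(c) Every set of $j$ vertices has at most $2np^j+\ln^2n$ common neighbors.

(d) Every nonempty $U\subseteq V$ satisfies $\|G_U-pJ\|+1\le8\sqrt{\psi(|U|)}$.

**Proof:** A set of $y$ elements has at most $2^{0.47y}\le p^{-0.47y}$ subsets of size at most $y/10$. Hence
$$\mathbb P(\operatorname{Bin}(y,p)\ge0.9y)\le p^{0.43y}.\tag{5}$$
By averaging, it suffices to check (a) for sets of size exactly $x=\lceil6\ell\rceil$. The failure probability is at most $n^{2x}p^{0.43x^2}\le n^{-0.58x}$.

For (b), take $x=\lceil30\ell/\delta\rceil$, which is bounded when $p$ is small. The failure probability is at most $n^{2x}2^{x^2}p^{\delta x^2/2}\le2^{x^2}n^{-13x}$.

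For (c), the number $Z$ of common neighbors of a fixed set has $\mathbb E2^Z\le e^{np^j}$. By Markov's inequality, it exceeds the stated bound with probability at most $2^{-\ln^2n}$. There are at most $n^j$ sets.

For (d), fix $U$ of size $u$ and let $B=G_U-\mathbb EG_U$. For a unit vector $x$, Hoeffding's inequality gives $\mathbb P(|x^TBx|>z)\le2e^{-z^2}$. The unit sphere has a $\frac14$-net of size at most $9^u$, and $\|B\|$ is at most twice the maximum of $|x^TBx|$ over the net. Take $z=3\sqrt{\psi(u)}$. The probability that $\|B\|>6\sqrt{\psi(|U|)}$ for some $U$ is at most
$$\sum_{u=1}^n(en/u)^u\,9^u\cdot2e^{-9\psi(u)}\le\sum_{u=1}^n2e^{-5\psi(u)}\le2n(en)^{-5}.$$
Since $\mathbb EG_U=pJ-pI$ and $\psi\ge1$, part (d) follows. ∎

From now on we fix a graph $G$ with these properties. The rest of the proof is deterministic, so $H$ and $F$ may depend on $G$.

### 2.2 Passing to a common neighborhood

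Guessing a few vertices of the clique is a device from [1]. Here the guessed vertices must be chosen with care, because an outside vertex may be joined to many of them by planted edges.

**Lemma 2.2** If $k\ge2b/\delta$, there is a nonempty $T\subseteq K$ with $|T|\le b$ such that $U=N_F(T)$ satisfies
$$|U\setminus K|\le M\max_{|T'|=j}|N_G(T')|.$$

**Proof:** Draw a tuple $a$ of $b$ independent uniform vertices of $K$. Let $D$ be the maximum of $|\operatorname{avg}_aH_w-\operatorname{avg}_KH_w|$ over the rows $H_w$ of $H$. Let $Z$ count the draws that repeat an earlier draw.

By (3) and symmetrization, $\mathbb ED\le2\rho\le\delta/4$. Also $\mathbb EZ\le b^2/(2k)\le\delta b/4$. So some outcome has $bD+Z\le\delta b/2$. Let $T$ be the set of vertices drawn in that outcome. By separation, every $w\notin K$ satisfies
$$|T\setminus N_H(w)|\ge\delta b-bD-Z\ge j.$$
If also $w\in U$, then $w$ is adjacent in $G$ to all of $T\setminus N_H(w)$. By Sauer's lemma this set takes at most $M$ values, which gives the bound. ∎

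**Lemma 2.3** If $p$ is large, then for the set $U$ of Lemma 2.2 the number $\lambda=\|G_U-pJ\|+1$ satisfies
$$\lambda^2\le\frac{\delta^3k^2}{140000\,\Gamma}.$$

**Proof:** Lemma 2.2 applies because $k\ge n^{1/4}$. Let $u=|U|$. Lemma 2.1 gives $u\le k+M\ln^2n+2Mnp^j$ and $\lambda^2\le64\psi(u)$.

If $u\le2(k+M\ln^2n)$, then $\lambda^2=O(k\ln n)=o(k^2)$, which suffices. Otherwise $u\le4Mnp^j$. We have $\psi(u)\le2\sqrt{nu}$ and $np^{2t}\le k^2$, so
$$\lambda^2\le256\sqrt M\,np^{j/2}\le256\sqrt M\,2^{2t-j/2}k^2.$$
Now apply (4). ∎

### 2.3 Converting the graph to a matrix with few kinds of rows

In this subsection and the next, $U$ is any set containing $K$. We put $\lambda=\|G_U-pJ\|+1$ and let $(Q,E)$ be the pair computed by Algorithm 1.

**Lemma 2.4** Algorithm 1 runs in time $n^{O(s)}$, and $\|E\|\le\lambda$.

**Proof:** For each tuple $a$ and sign vector $\sigma$, introduce a variable $z_{a,\sigma}\in[0,1]$. The last condition of (2) becomes
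$$z_{a,\sigma}\ge\pm\frac1s\sum_i\sigma_iQ_{va_i}\ \text{ for all }v\in U,\qquad 2^{-s}\sum_\sigma z_{a,\sigma}\le\rho.$$
Thus the constraints define a rational polytope of description size $n^{O(s)}$. It is nonempty for every input, since $Q=0$, $E=F_U-\frac12J$ is feasible. The ellipsoid method [9], run in the affine hull of this polytope, minimizes the convex Lipschitz function $\|E\|$ to within $1$ in time $n^{O(s)}$.

The pair $(H_U,\,G_U-pJ)$ is also feasible. This follows from $H\le F\le G+H$, from $p\le1/2$, and from (3). Hence $\|E\|\le\lambda$. ∎

From here on, $Q_v$, $H_v$ and $G_v$ denote rows restricted to the columns in $K$. Operations on rows are entrywise.

**Lemma 2.5** There are a tuple $a\in K^s$ and a partition of $U$ into at most $\Gamma$ classes with the following properties.

(a) $|\operatorname{avg}_a\varphi(Q_v)-\operatorname{avg}_K\varphi(Q_v)|\le\varepsilon$ for every $v\in U$.

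(b) If $v$ and $w$ are in the same class, then $\|Q_v-Q_w\|_1\le2\varepsilon k$ and $\|H_v-H_w\|_1\le\varepsilon k$.

**Proof:** Consider the three families
$$\{|Q_v-Q_w|\},\qquad\{|H_v-H_w|\},\qquad\{\varphi(Q_v)\},\qquad v,w\in U.$$
Taking differences at most doubles the Rademacher complexity. So by (2), (3) and contraction, these families have complexity at most $4\rho$, $4\rho$ and $8\rho$ on every tuple in $K^s$. Apply symmetrization to their union. For some $a\in K^s$, every function in the union has $|\operatorname{avg}_af-\operatorname{avg}_Kf|\le32\rho=\varepsilon$. This proves (a).

Put $v$ and $w$ in the same class when $H_{va_i}=H_{wa_i}$ and $\lfloor Q_{va_i}/\varepsilon\rfloor=\lfloor Q_{wa_i}/\varepsilon\rfloor$ for all $i$. There are at most $(2(1/\varepsilon+1))^s\le\Gamma$ classes. Within a class, $\operatorname{avg}_a|Q_v-Q_w|\le\varepsilon$ and $\operatorname{avg}_a|H_v-H_w|=0$. The choice of $a$ now gives (b). ∎

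Partitions of this kind are well known for graphs of bounded VC-dimension [11, 14]. The constraints (2) ensure that the computed matrix $Q$ has one too, with respect to the unknown set $K$.

### 2.4 Using the matrix to estimate $K$

The next theorem shows that a class containing a misclassified vertex must be small. A large class that loses a vertex of $K$ would force $\|E\|$ to be large. A large class that gains a false vertex would force $\|G_U-pJ\|$ to be large.

**Theorem 2.6** For the tuple $a$ of Lemma 2.5,
$$|W_a\,\triangle\,K|\le\frac{700\,\Gamma\lambda^2}{\delta^2k}.$$

**Proof for $K\setminus W_a$:** Let $v\in K\setminus W_a$, and let $A$ be the intersection of its class with $K$. Define $h=1-\varphi(Q_v)\in[0,1]^K$. By Lemma 2.5(a),
$$\|h\|_1\ge(3\delta/8-\varepsilon)k\ge\delta k/4.$$
On the support of $h$ we have $Q_v<1/4$. Lemma 2.5(b) therefore gives
$$\sum_{w\in A}\langle Q_w,h\rangle\le|A|\big(\tfrac14\|h\|_1+2\varepsilon k\big).$$
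On $A\times K$ all entries of $F$ equal $1$, so (2) gives $Q\ge\frac12-E$ there. Since $\|h\|_2\le\sqrt k$,
$$\sum_{w\in A}\langle Q_w,h\rangle\ge\tfrac12|A|\,\|h\|_1-\lambda\sqrt{|A|k}.$$
Together these give $|A|(\delta/16-2\varepsilon)k\le\lambda\sqrt{|A|k}$. As $\delta/16-2\varepsilon\ge\delta/25$, we get $|A|\le625\lambda^2/(\delta^2k)$. Summing over the classes that meet $K\setminus W_a$,
$$|K\setminus W_a|\le625\,\Gamma\lambda^2/(\delta^2k).$$

**Proof for $W_a\setminus K$:** Let $v\in W_a\setminus K$, and let $A$ be its class. For $w\in A$ define $g_w=\varphi(Q_w)(1-H_w)\in[0,1]^K$. By Lemma 2.5(a) and separation,
$$\|g_v\|_1\ge\|\varphi(Q_v)\|_1-\|H_v\|_1\ge(1-\delta/2)k-(1-\delta)k=\delta k/2.$$
By Lemma 2.5(b), $\|g_v-g_w\|_1\le4\cdot2\varepsilon k+\varepsilon k=9\varepsilon k$.

If $g_w(u)>0$, then $Q_{wu}>0$ and $H_{wu}=0$. Since $Q\le F\le G+H$, this forces $G_{wu}=1$. So $g_w$ vanishes wherever $G_w$ does, and
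$$\langle G_w,g_v\rangle\ge\|g_v\|_1-9\varepsilon k\qquad\text{for all }w\in A.$$
On the other hand, the definition of $\lambda$ gives
$$\sum_{w\in A}\langle G_w,g_v\rangle\le p|A|\,\|g_v\|_1+\lambda\sqrt{|A|k}.$$
As $p\le1/2$, it follows that $|A|(\delta/4-9\varepsilon)k\le\lambda\sqrt{|A|k}$. Hence $|A|\le40\lambda^2/(\delta^2k)$. Summing over the classes and adding the first bound proves the theorem. ∎

### 2.5 Cleaning up the estimate

As in [6], we finish by showing that few outside vertices resemble members of $K$, and then searching over them. Define
$$X=\{w\notin K:|K\setminus N_F(w)|\le\delta k/20\}.$$
Each vertex of $X$ may use random edges on a different part of $K$, and the adversary chooses these parts. The VC-dimension limits this choice.

**Lemma 2.7** $|X|<30\ell/\delta$.

**Proof:** Suppose $B\subseteq X$ has size $x=\lceil30\ell/\delta\rceil$. Each $w\in B$ has at least $\delta k-\delta k/20$ neighbors in $K$ in the graph $G$. If $p$ is small, this contradicts Lemma 2.1(b).

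Let $p$ be large. For $u\in K$, put $B_u=B\setminus N_H(u)$ and $y_u=|B\setminus N_F(u)|$. Counting pairs gives $\sum_u|B_u|\ge\delta xk$ and $\sum_uy_u\le\delta xk/20$. Therefore
$$\sum_{u\in K}(|B_u|-10y_u)\ge\delta xk/2.$$
Each term is at most $x$, so at least $\delta k/4$ vertices $u$ have $|B_u|-10y_u\ge\delta x/4$. Each such $u$ has $|B_u|\ge6\ell$ and is adjacent in $G$ to at least $9/10$ of $B_u$.

By Sauer's lemma, at least $\delta k/(4(x+1)^d)$ of these vertices share the same set $B_u$. This number exceeds $6\ell$, because $k\ge n^{1/4}$ and $x=O(\ln n)$. That contradicts Lemma 2.1(a). ∎

**Lemma 2.8** Suppose $|W\triangle K|\le\delta k/200$. Then $W^+\subseteq K\cup X$, and $W^+$ contains every vertex $v$ with $|K\setminus N_F(v)|\le\delta k/200$.

**Proof:** We have $k/2\le|W|\le2k$. A vertex of $W^+$ has at most $2\delta k/50+\delta k/200\le\delta k/20$ non-neighbors in $K$, so it lies in $K\cup X$. A vertex with at most $\delta k/200$ non-neighbors in $K$ has at most $\delta k/100\le\delta|W|/50$ non-neighbors in $W$. ∎

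**Completing the proof of Theorem 1.1:** We claim that Step 4 of Algorithm 2 examines a set $Y$ with
$$N_F(K)\subseteq Y\qquad\text{and}\qquad|Y\setminus K|\le(30/\delta)\log_2n.\tag{6}$$
There are three cases.

- *$k<2b/\delta$.* Step 1 tries $T=K$. The set $Y=N_F(K)$ lies in $K\cup X$, so Lemma 2.7 gives (6).
- *$k\ge2b/\delta$ and $p$ is small.* Take $Y=U$ from Lemma 2.2, which contains $N_F(K)$. Since $j\ge24t\ge6\ell$, Lemma 2.1(a) shows that any $j$ vertices have fewer than $6\ell$ common neighbors in $G$. So $|Y\setminus K|\le24tM$, which is a constant.
- *$k\ge2b/\delta$ and $p$ is large.* Take $U$ from Lemma 2.2. By Lemma 2.3 and Theorem 2.6, Algorithm 1 returns a set $W$ with $|W\triangle K|\le\delta k/200$. By Lemmas 2.7 and 2.8, $Y=W^+$ satisfies (6).

A maximal clique $L$ of $F_Y$ is determined by $L\setminus K$, since $L\cap K$ must consist of all vertices of $K$ adjacent to the whole of $L\setminus K$. So $F_Y$ has at most $2^{|Y\setminus K|}\le n^{30/\delta}$ maximal cliques, and Step 4 lists them all.

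Every maximal clique of $F$ containing $K$ lies in $N_F(K)\subseteq Y$, and is therefore output. Its vertices outside $K$ belong to $X$, so there are fewer than $30\ell/\delta$ of them.

Finally, there are $n^{O(b/\delta)}$ sets $T$, and each call to Algorithm 1 takes time $n^{O(s)}$. Maximal cliques can be listed with polynomial delay [18]. The total time is therefore at most $n^{C_\delta(d+t)}$. ∎

## 3 Cases with bounded overlap and with disjoint cliques

In this section, a vertex lying in no planted set is treated as a planted set of size one.

**Proof of Corollary 1.2:** Every neighborhood in $H$ is a union of at most $r$ planted sets. A set of $x$ vertices meets at most $rx$ planted sets, so the neighborhoods have at most $(rx+1)^r$ traces on it. If it is shattered, then $2^x\le(rx+1)^r$. This gives $x=O(r\log2r)$, and $x\le1$ when $r=1$.

A vertex outside $S_i$ lies in at most $r$ planted sets, so it is adjacent in $H$ to at most $(1-\delta)|S_i|$ vertices of $S_i$. Thus $S_i$ is $\delta$-separated.

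Now let the sets be fixed in advance. A given outside vertex is adjacent in $G\cup H$ to all of $S_i$ with probability at most $p^{\delta|S_i|}\le n^{-30}$. There are at most $rn^2$ choices of a vertex and a nonempty planted set. So with probability $1-o(1)$, every $S_i$ in the statement is a maximal clique of $F$, and Theorem 1.1 puts it in the output. ∎

For disjoint cliques we may take $d=1$ and $\delta=1$.

**Lemma 3.1** Suppose the planted sets are disjoint and $G$ satisfies Lemma 2.1(a). Then every clique $L$ of $F$ with $|L|\ge18\ell$ has $|L\setminus S_i|<6\ell$ for some $i$.

**Proof:** The planted sets divide $L$ into parts, and all pairs from different parts are edges of $G$. So the parts cannot be divided into two groups that each have at least $6\ell$ vertices. If every part had fewer than $6\ell$ vertices, adding parts one at a time would produce a group of size in $[6\ell,12\ell)$, and hence such a division. Therefore some part has at least $6\ell$ vertices, and the remaining parts together have fewer than $6\ell$. ∎

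**Proof of Corollary 1.3(a):** Run Algorithm 2. Keep an output clique $L$ if it has the required size and every outside vertex is adjacent in $F$ to less than $9/10$ of it.

By (5), the probability that some vertex is adjacent in $G$ to at least $9/10$ of a planted set of size at least $6\ell$ not containing it is at most $n^2p^{0.43\cdot6\ell}=n^{-0.58}$. Assume this does not happen. Then every planted set of the required size is a maximal clique of $F$, is output by Algorithm 2, and is kept.

Conversely, suppose $L$ is kept. By Lemma 3.1 and $|L|\ge60\ell$, some $S_i$ contains more than $9/10$ of $L$. Every vertex of $S_i$ is then adjacent to more than $9/10$ of $L$, so $S_i\subseteq L$. Since $|S_i|\ge6\ell$, the clique $S_i$ is maximal, and $L=S_i$. ∎

**Proof of Corollary 1.3(b):** Run Algorithm 2 with $t+1$ in place of $t$. Apply Steps 3 and 4 once more, taking each output clique as $W$, and return the largest clique seen.

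Let $L$ be a maximum clique of $F$. By Lemma 3.1, some planted set $K$ has $|L\setminus K|<6\ell$. Since $|K|\le|L|$, we also have $|K\setminus L|<6\ell$. Moreover,
$$k=|K|\ge|L|/2\ge\max\{p^{t+1}\sqrt n,\ 6000\ell\}.$$
Theorem 1.1 supplies an output clique $W$ with $|W\triangle K|<30\ell\le k/200$. Each vertex of $L$ has fewer than $6\ell$ non-neighbors in $K$, so Lemma 2.8 gives $L\subseteq W^+\subseteq K\cup X$. As in Section 2.5, Step 4 lists all maximal cliques of $F_{W^+}$, including $L$. ∎

## 4 Examples

### 4.1 Planting cliques with unbounded overlap

Let $n=q^4$ for a prime power $q$. After seeing $G$, the adversary labels the vertices in any order by the $2\times2$ matrices over $\mathbb F_q$. Two matrices are adjacent in $H$ when their difference is singular.

The neighborhood of $A$ is the zero set of $Z\mapsto\det(Z-A)$. These functions lie in the span of $\det Z$, the four entries of $Z$, and the constant $1$. Among any seven points, evaluation at some point is therefore a linear combination of evaluations at the other six. No neighborhood contains those six and omits the seventh, so the VC-dimension is at most $6$.

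For each nonzero vector $z$, the translates of $\{Z:Zz=0\}$ are cliques of size $q^2=\sqrt n$. After a translation and a change of basis, such a clique consists of the matrices with second column zero. For $A$ outside it, $\det(Z-A)$ is a nonconstant affine function of the first column. So $A$ has exactly $q$ neighbors in the clique, which is therefore $\frac12$-separated.

There are $(q+1)q^2>n^{3/4}$ of these cliques, and each vertex lies in $q+1>n^{1/4}$ of them. Theorem 1.1 lists all of them in polynomial time, each with $O(\log n)$ extra vertices.

### 4.2 Forcing a long list

**Proof of Theorem 1.4:** Let $h=\lfloor d/64\rfloor$, $N=\lfloor\sqrt n\rfloor$ and $\pi=N^{-1/(8h)}$. Draw $H_0\sim G(N,\pi)$.

A given set of $12h$ vertices is a clique with probability at least $\pi^{72h^2}=N^{-9h}$. Independently of this, the probability that some outside vertex has at least $9h$ neighbors in the set is at most $N2^{12h}\pi^{9h}=o(1)$. So the expected number of $\frac14$-separated cliques of size $12h$ is $\Omega(N^{3h})$.

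The probability that $H_0$ contains the complete bipartite graph $K_{32h,32h}$ is at most $N^{64h}\pi^{1024h^2}=N^{-64h}$. Such outcomes contribute at most $N^{12h-64h}$ to the expectation. We can therefore fix an $H_0$ with no $K_{32h,32h}$ and with $\Omega(N^{3h})$ of these cliques.

Form $H$ by replacing each vertex of $H_0$ with $N$ mutually adjacent copies, and adding isolated vertices to reach $n$ vertices. This gives $\Omega(n^{3h/2})\ge n^h$ cliques that are $\frac14$-separated and have size $12hN\ge\sqrt n$.

Suppose $H$ shatters a set of $64h$ vertices. This set contains no added vertex and no two copies of one vertex, so we may regard it as a set in $H_0$. Fix a subset $A$ of size $32h$. There are $2^{32h}$ distinct traces containing $A$. Hence at least $2^{32h}-32h\ge32h$ vertices of $H_0$ outside $A$ are adjacent to all of $A$, a contradiction. So $H$ has VC-dimension at most $d$.

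Separated cliques of $H$ are maximal. When $F=H$, each of them must therefore be output. ∎

## 5 Conclusion

The method of [16] reads each clique from its own eigenvector, which is why it needs disjoint cliques of well-spaced sizes. The method here has three steps.

1. Guess a bounded number of vertices of the clique and pass to their common neighborhood.
2. Use a convex program to separate a matrix of small Rademacher complexity from noise of small spectral norm.
3. Estimate the clique from a bounded number of columns of that matrix, and clean up the estimate.

The random graph enters the proof of Theorem 1.1 only through Lemma 2.1, so the planting may be adversarial. For $p=1/2$, lowering the size threshold to $n^{1/2-\eta}$ for a fixed $\eta>0$ would contradict the planted clique conjecture, even for one random clique. Several questions remain.

1. Can a maximum clique of $F$ be approximated well without any separation assumption?
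2. Can the adversary also be allowed to delete some of the planted edges?
3. The constant $C_\delta$ is very large, and the algorithm is not practical. Can the constraints in (2) be replaced by a much smaller system?
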